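\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,microtype}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\Estoff}{\mathcal{E}_{\mathrm{off}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
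\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of Eluder-Dimension-Free Regret for Stage-Wise
Constrained Contextual Bandits via Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual bandit with stage-wise constraints, every randomized
decision must keep an unknown expected cost below a threshold. Hu,
Simchi-Levi, and Azizan proved that their algorithm CS-UCCB does so, with
high probability and with $\widetilde{\cO}(\sqrt T)$ regret, when the cost
class is convex and the covering entropies and regression errors are
polylogarithmic. Their proof linearizes the cost class and then applies
John's theorem and the elliptical potential lemma. We give a short,
self-contained proof of the same theorem with the same constants. We combine
the functions that witness the confidence widths with random signs, round
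the result to a net, and take a union bound. No determinant, volume, or
ellipsoid is involved. The argument also bounds the cost term by a single
covering number, which reduces it from $\widetilde{\cO}(\sqrt{TD(D+B)})$ to
$\widetilde{\cO}(\sqrt{TD(1+B)})$ for entropy coefficient $D$ and regression
error $B$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many sequential decisions carry a risk that has to be limited each time a
decision is made, although the risk is learned only from outcomes. Bandits
with stage-wise constraints describe this situation
\citep{pacchiano2021,pacchiano2024}. A learner can stay feasible by obeying
every cost function in a confidence set. The reward it gives up is then
governed by the widths of these sets at the actions it plays. For nonlinear
classes, the sum of these widths is usually bounded through the eluder
dimension \citep{russo2013}.

\citet{hu2025} showed that covering entropy suffices when the cost class is
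convex. Their width bound takes three geometric steps. A Hahn--Banach and
volume argument turns entropy into an approximating linear space. John's
theorem \citep{john1948} gives this space normalized features. An elliptical
potential, corrected for approximation error, then sums the widths. Neither
the assumptions nor the algorithm mention features, which suggests the
question:
\begin{center}\itshape
Can the covering number of a convex class bound its confidence widths
directly?
\end{center}

\paragraph{Our contribution.}
We show that it can, and obtain a short proof of Theorem~1 of
\citet{hu2025}. The sum of the widths is the trace of a matrix whose upper
triangle is small. One elementary inequality (Lemma~\ref{lem:trace}) bounds
such a trace whenever the image of the sign cube under the matrix can be
rounded to few points. Convexity places this image in a rescaled copy of the
cost class, so a net of the class does the rounding. This replaces all three
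geometric steps (Table~\ref{tab:comparison}). Rounding to a grid instead of a
net gives the constants of the original statement.

The reduction from regret to widths is that of \citet{hu2025}, which builds
on \citet{xu2020} and \citet{pacchiano2021,pacchiano2024}. We shorten it by
working at one context at a time, and we prove it in full.

\paragraph{Paper structure.}
Sections~\ref{sec:model} and~\ref{sec:algo} recall the model and the
algorithm. Section~\ref{sec:guarantees} states the results, and
Section~\ref{sec:extension} treats infinite actions.
Appendix~\ref{app:related} reviews earlier work. The complete proof of the
main theorem is in Appendices~\ref{app:tools}--\ref{app:finite};
Appendices~\ref{app:infinite} and~\ref{app:dimension} are supplements.

\begin{table}[t]
\caption{The two routes from cost entropy to the sum of realized widths.}
\label{tab:comparison}
\centering\small
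\begin{tabular}{lll}
\toprule
Step & \citet{hu2025} & This work\\
\midrule
Using the entropy & Greedy span, Hahn--Banach, volumes & Round one average to a net\\
Normalizing features & John's theorem & Not needed\\
Summing the widths & Elliptical potential with misspecification & Union bound over the net\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}\label{sec:model}
The model and assumptions are those of \citet{hu2025}.

\paragraph{Notation.}
We write $\cN(\cK,u)$ for the least size of a $u$-net of $\cK$ in the uniform
norm, with centers in $\cK$, and $\diam(\cK)$ for the uniform diameter. On
$\RR^T$, $\|\cdot\|$ is the Euclidean norm. For a function $h$ of a context
and an action, $h(x,p)$ is the mean of $h(x,a)$ over $a\sim p$, and
$h(x,\pi)=h(x,\pi(\cdot\mid x))$ for a policy $\pi$. In particular,
$h^2(x,p)$ is the mean of the square.

\subsection{Contextual Bandits with Stage-wise Constraints}
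The action set $\cA$ has $K$ elements. In round $t\le T$, a context
$X_t\in\cX$ is drawn from a fixed law, independently of the past. The learner
plays $A_t\sim\pi_t(\cdot\mid X_t)$ and sees a reward and a cost in $[0,1]$.
Given the past and $Z_t=(X_t,A_t)$, their means are $f^*(Z_t)$ and
$c^*(Z_t)$. The functions $f^*$ and $c^*$ lie in known classes $\cF$ and
$\cC$ of $[0,1]$-valued functions. The history $\cH_{t-1}$ contains
everything that precedes $X_t$, including the policy $\pi_t$. The symbol
$\EE_X$ averages over a fresh context with the history held fixed.

Fix a threshold $\tau\in(0,1)$, and let $\pi^*(\cdot\mid x)$ maximize
$f^*(x,p)$ subject to $c^*(x,p)\le\tau$. The learner must satisfy
$c^*(x,\pi_t)\le\tau$ for all $x$ and $t$. Its regret is
\[
\Reg(T)=\sum_{t=1}^T\EE_X[f^*(X,\pi^*)-f^*(X,\pi_t)].
\]
As in \citet{hu2025}, the suprema below are assumed measurable, and the
policy rules are assumed to have measurable maximizers with fixed
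tie-breaking.

\begin{assumption}\label{ass:safe}
For a known action $a_0$ and a known $c_0\in[0,\tau)$, we have
$c(x,a_0)=c_0$ for all $c\in\cC$ and $x\in\cX$. Set $\Delta=\tau-c_0$.
\end{assumption}

\subsection{Function Classes and Offline Regression}
\begin{assumption}\label{ass:entropy}
The class $\cC$ is convex. Each $\cK\in\{\cF,\cC\}$ satisfies
$\log\cN(\cK,u)\le D_{\cK}[\log(A_{\cK}/u)]^{p_{\cK}}$ for $0<u\le1$, where
$D_{\cK},p_{\cK}\ge1$ and $A_{\cK}\ge e$.
\end{assumption}

\begin{assumption}\label{ass:oracle}
From the first $t-1$ rounds, regression oracles return fits
$\hat f^t\in\cF$ and $\hat c^t$. At failure level $\rho$, each of the bounds
\[
\sum_{i<t}(\hat f^t-f^*)^2(Z_i)\le\Estoff(\cF,t,\rho),\qquad
\sum_{i<t}(\hat c^t-c^*)^2(Z_i)\le\Estoff(\cC,t,\rho)
\]
holds with probability at least $1-\rho$, under any adaptive sampling rule.
The budgets $\Estoff$ are known and nondecreasing in $t$.
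\end{assumption}

\section{Algorithm Design}\label{sec:algo}
We recall CS-UCCB, which we do not modify. Fix $T\ge2$ and $\delta\in(0,1)$.
The oracles run at level $\delta/(4T)$. Put $B_1^{\cK}=0$ and
$B_t^{\cK}=\Estoff(\cK,t,\delta/(4T))$ for $t\ge2$. The first fit
$\hat f^1\in\cF$ is arbitrary.

\subsection{Cost Confidence Sets}
Let $\cS_1=\cC$ and, for $t\ge2$,
\[
\cS_t=\Bigl\{c\in\cC:\sum_{i<t}(c-\hat c^t)^2(Z_i)\le B_t^{\cC}\Bigr\}.
\]
The width and the set of certified action distributions are
\[
w_t(z)=\sup_{c,c'\in\cS_t}|c(z)-c'(z)|,\qquad
\Pi_t(x)=\{p:c(x,p)\le\tau\text{ for all }c\in\cS_t\}.
\]
If some $\cS_t$ is empty, the algorithm plays $a_0$ from then on. We set
$w_t=0$ whenever $\cS_t$ is empty, so that $w_t$ is defined on every history.

\subsection{Constrained Counterfactual Simulation}
Let $\eta=1/(6T)$, and let $N_{\cF}$ be $\cN(\cF,\eta)$ or an upper bound on
it. Define
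\begin{gather*}
H_t=1+2B_t^{\cF}+2\log\frac{4TN_{\cF}}{\delta}+6(t-1)\eta,\qquad
\bar H_T=\max_{t\le T}H_t,\qquad \beta_t=\sqrt{tH_t/K},\\
\omega_t(x,a)=\sum_{i<t}\pi_i(a\mid x),\qquad
q_t(x,a)=\frac1{1+\omega_t(x,a)}.
\end{gather*}
The policy in round $t$ is
\begin{equation}\label{eq:policy}
\pi_t(\cdot\mid x)\in\argmax_{p\in\Pi_t(x)}J_t(x,p),\qquad
J_t=\hat f^t+\beta_tq_t+w_t/\Delta.
\end{equation}
Given the stored fits and confidence sets, this recursion refers to earlier
policies only at the same context $x$. The algorithm therefore computes
$\pi_t(\cdot\mid X_t)$ by running it for rounds $1,\dots,t$ at $x=X_t$.

\section{Theoretical Guarantees}\label{sec:guarantees}
We state the theorem with two cost terms. The first is that of
\citet{hu2025}. Let $m_T$ be the least dimension of a linear space that comes
within uniform distance $1/T$ of every function in $\cC-\cC$, or equivalently
in its closed convex hull. It is finite because $\cC$ has finite nets. For
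$m_T\ge1$, set
\begin{gather*}
R_T^2=4m_T+8B_T^{\cC}+2/T,\qquad
L_T=4m_T\log(1+T/m_T)+2\log(4/\delta),\\
\cW_T=\min\Bigl\{T\diam(\cC),\;1+\sqrt{TR_T^2L_T}\Bigr\},
\end{gather*}
and for $m_T=0$, set $\cW_T=\min\{T\diam(\cC),1\}$. The second term is new
and involves one covering number:
\[
\cW_T'=1+2\sqrt{T(4B_T^{\cC}+2)\log N_{\cC}}+\sqrt{2T\log(4/\delta)},
\qquad N_{\cC}=\cN\bigl(\cC,1/(2T^2)\bigr).
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:safe}--\ref{ass:oracle} hold. With probability at
least $1-\delta$, CS-UCCB satisfies $c^*(x,\pi_t)\le\tau$ for all $x\in\cX$
and $t\le T$, and
\[
\Reg(T)\le\sqrt{KT\bar H_T}\left[1+\frac{2\log(1+T/K)}{\log2}\right]
+\frac{\min\{\cW_T,\cW_T'\}}{\Delta}.
\]
\end{theorem}

Keeping $\cW_T$ in the minimum gives exactly Theorem~1 of \citet{hu2025}.
Keeping $\cW_T'$ and inserting Assumption~\ref{ass:entropy} gives
\[
\Reg(T)=\widetilde{\cO}\left(\sqrt{KT(D_{\cF}+B_T^{\cF})}
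+\frac{\sqrt{TD_{\cC}(1+B_T^{\cC})}}{\Delta}\right),
\]
with no need to estimate $m_T$. The original rate has $D_{\cC}+B_T^{\cC}$ in
place of $1+B_T^{\cC}$. Nothing is lost in the logarithms either. If
$B_T^{\cC}=\cO(\log^b(eT/\delta))$ with $b\ge0$, then $\cW_T'$ has
logarithmic exponent $(p_{\cC}+b)/2$, where the original analysis gives
$(p_{\cC}+\max\{b,p_{\cC}-1\})/2$. The gain matters only when the oracle
error is smaller than the entropy of $\cC$.

The main step is the following width bound.

\begin{proposition}\label{prop:width}
With probability at least $1-\delta/2$, we have $c^*\in\cS_t$ for all
$t\le T$ and
\[
\sum_{t=1}^T\EE_Xw_t(X,\pi_t)\le\min\{\cW_T,\cW_T'\}.
\]
This holds for any action set and any adaptive choice of the policies.
\end{proposition}

It follows from an inequality for matrices.

\begin{lemma}\label{lem:trace}
Let $M$ be a real $T\times T$ matrix and let $\eps$ be uniform on
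$\{\pm1\}^T$. Let $v$ be a random vector in $\RR^T$, possibly depending on
$\eps$, that takes at most $N$ values. Then, with $r=M\eps-v$,
\[
\tr M\le\EE\langle\eps,r\rangle+2\sqrt{S\log N},
\qquad\text{where}\quad S=\sum_{1\le i\le t\le T}M_{it}^2+\EE\|r\|^2 .
\]
\end{lemma}

\paragraph{Proof sketch.}
Let $h_t$ be a difference of two members of $\cS_t$ that witnesses the width
at $Z_t$, and put $M_{it}=h_t(Z_i)$. The trace of $M$ is the sum of the
widths, and it is also the expected inner product of $\eps$ and $M\eps$. The
confidence sets control $h_t$ at earlier points, which are the entries above
the diagonal. They say nothing about the entries below it. However, those
entries contribute to $(M\eps)_i$ only through $\eps_1,\dots,\eps_{i-1}$, so
subtracting them does not change the expected inner product. A martingale
union bound over the values of $v$ then gives Lemma~\ref{lem:trace}. Up to a
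shift and a factor $2T$, the vector $M\eps$ lists the values of an average of
members of $\cC$. Rounding this average to a net supplies $v$.

\section{Extension to Infinite Actions}\label{sec:extension}
For general $\cA$, \citet{hu2025} fix a reference distribution $\rho_x$ on
actions and a mass $d_x\ge1$. They replace $q_t$ in~\eqref{eq:policy} by
\[
q_t^\infty(x,a)=\sup_{h\in\cF-\cF}
\frac{h^2(x,a)}{d_xh^2(x,\rho_x)+\sum_{i<t}h^2(x,\pi_i)},
\]
where $0/0=0$ and $b/0=\infty$ for $b>0$. Their design assumption makes
$q_t^\infty$ finite and provides the constants $D_0,P_T,\bar{\cM}$ below, so
the next result contains their Theorem~2.

\begin{theorem}\label{thm:infinite}
Let Assumptions~\ref{ass:safe}--\ref{ass:oracle} hold. Suppose that
$\EE_Xd_X\le D_0$ and that, for every sequence of policies, $q_t^\infty$ is
finite and $\sum_{t\le T}\EE_Xq_t^\infty(X,\pi_t)\le P_T$. Take
$\beta_t=\sqrt{t(H_t+D_0)/\bar{\cM}}$ with $\bar{\cM}>0$. With probability at
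least $1-\delta$, all policies are feasible at all contexts and
\[
\Reg(T)\le\left(1+\frac{2P_T}{\bar{\cM}}\right)
\sqrt{\bar{\cM}T(\bar H_T+D_0)}+\frac{\min\{\cW_T,\cW_T'\}}{\Delta}.
\]
\end{theorem}

\section{Discussion}
The guarantee for CS-UCCB does not require linearizing the cost class. Our
proof of Theorem~\ref{thm:main} uses convexity once, to ensure that a net of
$\cC$ also covers averages of $T$ members of $\cC$. For a nonconvex class, the
same proof works with $N_{\cC}$ replaced by the covering number of these
averages. Some such enlargement is unavoidable, since \citet{hu2025} exhibit a
class of $T+1$ cost functions that forces linear regret. We leave open their
question of which nonconvex classes allow a smaller one.

\subsection*{AI Use Statement}
The proofs and the text of this paper were produced by an AI system.

\appendix

\section{Detailed Related Work}\label{app:related}
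\paragraph{Constrained contextual bandits.}
The closest work is \citet{hu2025}. The algorithm and the $\cW_T$ forms of
Theorems~\ref{thm:main} and~\ref{thm:infinite} are theirs, and theirs is the
only earlier proof we know. Counterfactual reward bonuses and their potential
argument come from \citet{xu2020}. Mixing the optimal policy with a safe
action, and paying for the loss with a cost bonus, comes from
\citet{pacchiano2021,pacchiano2024}.

\paragraph{Confidence widths, determinants, and entropy.}
\citet{russo2013} bound sums of widths by the eluder dimension. For linear,
generalized linear, and kernel classes, that dimension is in turn bounded by a
determinant potential \citep{russo2013,li2022,huang2021}.
\citet{lisiegel2023} bound greedy approximation errors by the entropy of a
convex hull through a volume comparison, which is close to the first step of
\citet{hu2025}.

\paragraph{Finite-class inequalities.}
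The exponential-moment step in Lemma~\ref{lem:trace} is the offset
finite-class lemma of \citet{rakhlin2014}, a sequential relative of the lemma
of \citet{massart2000}. \citet[Appendix~A]{jia2025} give a version for
coefficients that are small only on average. Subtracting a predictable process
inside a Rademacher sum appears in \citet{rakhlin2011} and
\citet{rakhlin2013}. Our choice of that process was suggested by successive
cancellation for multiple-access channels \citep[Chapter~15]{cover2006}.
Unbiased rounding is a standard device \citep{raghavan1987}. What we add is
the application of these tools to the matrix of width witnesses, for which we
know no precedent.

\section{Useful Math Tools}\label{app:tools}
We prove Lemma~\ref{lem:trace} and record one standard martingale inequality.
These are the only tools we need.

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Write $M\eps=P+U$, where $P_i=\sum_{t<i}M_{it}\eps_t$ and
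$U_i=\sum_{t\ge i}M_{it}\eps_t$. Fix $\lambda>0$ and $y\in\RR^T$. The number
$y_i-P_i$ depends only on $\eps_1,\dots,\eps_{i-1}$. Averaging over
$\eps_T,\dots,\eps_1$ in turn and using $\cosh u\le e^{u^2/2}$, we get
\[
\EE\exp\Bigl(\lambda\langle\eps,y-P\rangle
-\frac{\lambda^2}2\|y-P\|^2\Bigr)\le1.
\]
Summing over the possible values $y$ of $v$ shows that the same expectation
with $v$ in place of $y$ is at most $N$. Since $v-P=U-r$, Jensen's inequality
gives
\[
\lambda\,\EE\langle\eps,U-r\rangle-\frac{\lambda^2}2\,\EE\|U-r\|^2\le\log N.
\]
The signs are orthonormal, so $\EE\langle\eps,U\rangle=\tr M$ and
$\EE\|U\|^2=\sum_{i\le t}M_{it}^2$. Hence $\EE\|U-r\|^2\le2S$ and
$\tr M\le\EE\langle\eps,r\rangle+\lambda S+\lambda^{-1}\log N$. Take the
infimum over $\lambda$.
\end{proof}

\begin{lemma}\label{lem:martingale}
Let $\xi_t\in[0,1]$ be $\cH_t$-measurable, and put
$\mu_t=\EE[\xi_t\mid\cH_{t-1}]$. For fixed $n\ge0$, $\lambda>0$, and
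$\zeta\in(0,1)$, with probability at least $1-\zeta$,
\[
\Bigl(1-\frac\lambda2\Bigr)\sum_{t\le n}\mu_t
\le\sum_{t\le n}\xi_t+\frac{\log(1/\zeta)}{\lambda}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:martingale}]
Let $\kappa=\lambda-\lambda^2/2$. For $u\in[0,1]$, we have
$e^{-\lambda u}\le1-\lambda u+\lambda^2u^2/2\le1-\kappa u$. Thus
$\EE[e^{-\lambda\xi_t}\mid\cH_{t-1}]\le e^{-\kappa\mu_t}$, and
$\exp\sum_{t\le n}(\kappa\mu_t-\lambda\xi_t)$ has mean at most one. Apply
Markov's inequality.
\end{proof}

\section{Proof of the Cost Confidence Guarantee}\label{app:cost}
We first pass to the realized widths. We then apply Lemma~\ref{lem:trace}
with two roundings, one for each cost term.

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Write $B=B_T^{\cC}$, $\ell=\log(4/\delta)$, and
$W=\sum_t\EE_Xw_t(X,\pi_t)$. By Assumption~\ref{ass:oracle} and a union bound,
$c^*$ lies in every $\cS_t$ with probability at least $1-\delta/4$. Apply
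Lemma~\ref{lem:martingale} to $\xi_t=w_t(Z_t)$ with
$\lambda=\sqrt{2\ell/T}$. Since $\sum_t\mu_t=W\le T$, with probability at
least $1-\delta/4$,
\begin{equation}\label{eq:realized}
W\le\sum_{t=1}^Tw_t(Z_t)+\sqrt{2T\ell}.
\end{equation}
Fix a history on which both events hold. For the rest of the proof, the only
randomness is in the auxiliary signs and the rounding.

Choose any $c_t^+,c_t^-\in\cS_t$ for each $t$, and set
$M_{it}=(c_t^+-c_t^-)(Z_i)$. The supremum of $\tr M$ over these choices is
$\sum_tw_t(Z_t)$, so it suffices to bound $\tr M$. The definition of $\cS_t$
and the triangle inequality give $\sum_{i<t}M_{it}^2\le4B$ for each $t$. All
entries lie in $[-1,1]$, so
\begin{equation}\label{eq:triangle}
\sum_{1\le i\le t\le T}M_{it}^2\le T(4B+1).
\end{equation}

\paragraph{Rounding to a net: $W\le\cW_T'$.}
Put
\[
c_\eps=\frac1T\sum_{t=1}^Tc_t^{\eps_t},\qquad
\bar c=\frac1{2T}\sum_{t=1}^T(c_t^++c_t^-),
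\qquad\text{so that}\qquad (M\eps)_i=2T(c_\eps-\bar c)(Z_i).
\]
By convexity, $c_\eps\in\cC$. Let $g_\eps$ be a nearest point to $c_\eps$ in
a fixed minimal $1/(2T^2)$-net of $\cC$, and set
$v_i=2T(g_\eps-\bar c)(Z_i)$. Then $v$ takes at most $N_{\cC}$ values, and
$r=M\eps-v$ satisfies $|r_i|\le1/T$. Thus $\langle\eps,r\rangle\le1$, and
$S\le T(4B+2)$ by~\eqref{eq:triangle}. Lemma~\ref{lem:trace} gives
\[
\tr M\le1+2\sqrt{T(4B+2)\log N_{\cC}},
\]
and~\eqref{eq:realized} yields $W\le\cW_T'$.

\paragraph{Rounding to a grid: $W\le\cW_T$.}
Write $m=m_T$. We always have $W\le T\diam(\cC)\le T$. This settles the case
$m=0$, where $\diam(\cC)\le1/T$. It also settles the case $2m^2>T$, where
$\log(1+u)\ge u/(1+u)$ gives $R_T^2L_T\ge16m^2T/(m+T)\ge T$. So assume that
$m\ge1$ and $2m^2\le T$, which implies $2T+3\le(1+T/m)^2$.

By the definition of $m$, there is a matrix $M'$ of rank at most $m$ whose
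entries are within $1/T$ of those of $M$. In particular,
$\|M'\eps\|\le(T+1)\sqrt T$. Expand $M'\eps$ in a fixed orthonormal basis of
the range of $M'$. Round each coefficient at random to an adjacent integer
multiple of $\sqrt T$, preserving its mean, and call the resulting vector $v$.
Each rounded coefficient has at most $2T+3$ possible values and conditional
variance at most $T/4$. Hence $v$ takes at most $(1+T/m)^{2m}$ values. Since
$\EE[v\mid\eps]=M'\eps$, the residual $r=M\eps-v$ satisfies
\[
\EE\langle\eps,r\rangle=\tr(M-M')\le1,\qquad
\EE\|r\|^2\le\sum_{i,t}(M-M')_{it}^2+\frac{mT}4\le1+\frac{mT}4.
\]
By~\eqref{eq:triangle}, $2S/T\le8B+2+2/T+m/2\le R_T^2-1$.
Lemma~\ref{lem:trace}, \eqref{eq:realized}, and the Cauchy--Schwarz inequality
now give
\[
W\le1+\sqrt{T(R_T^2-1)\cdot4m\log(1+T/m)}+\sqrt{T\cdot2\ell}
\le1+\sqrt{TR_T^2L_T}.\qedhere
\]
\end{proof}

\section{Proof of Regret Guarantee with Finite Actions}\label{app:finite}
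We bound the error of the reward fit under the past policies, derive a regret
inequality at a single context, and sum it over rounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $e_t=\hat f^t-f^*$. For each $t\le T$ and each $g$ in a fixed minimal
$\eta$-net of $\cF$, apply Lemma~\ref{lem:martingale} to
$\xi_i=(g-f^*)^2(Z_i)$ with $n=t-1$, $\lambda=1$, and
$\zeta=\delta/(4TN_{\cF})$. With probability at least $1-\delta/4$, for all
such $t$ and $g$,
\[
\sum_{i<t}\EE_X(g-f^*)^2(X,\pi_i)
\le2\sum_{i<t}(g-f^*)^2(Z_i)+2\log\frac{4TN_{\cF}}\delta.
\]
Also, with probability at least $1-\delta/4$, we have
$\sum_{i<t}e_t^2(Z_i)\le B_t^{\cF}$ for all $t$. We work on these two events
and the event of Proposition~\ref{prop:width}. Together they have probability
at least $1-\delta$. Choose $g$ within $\eta$ of $\hat f^t$. Then $(g-f^*)^2$
and $e_t^2$ differ by at most $2\eta$ everywhere, so
\begin{equation}\label{eq:population}
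\sum_{i<t}\EE_Xe_t^2(X,\pi_i)
\le2B_t^{\cF}+2\log\frac{4TN_{\cF}}\delta+6(t-1)\eta=H_t-1.
\end{equation}

\paragraph{Feasibility.}
Every $\cS_t$ contains $c^*$, so the algorithm always
follows~\eqref{eq:policy}. As $\pi_t(\cdot\mid x)\in\Pi_t(x)$, we get
$c^*(x,\pi_t)\le\tau$ for all $x$ and $t$.

\paragraph{Regret at one context.}
Fix $t$ and $x$, and put $G_t(x)=1+\sum_{i<t}e_t^2(x,\pi_i)$. The
arithmetic--geometric mean inequality gives
$|e_t|\le\beta_tq_t+(1+\omega_t)e_t^2/(4\beta_t)$ pointwise. For any action
distribution $p$, we have $e_t^2(x,p)\le1$ and
$\sum_ap(a)\omega_t(x,a)e_t^2(x,a)\le\sum_{i<t}e_t^2(x,\pi_i)$. Therefore
\begin{equation}\label{eq:confidence}
|e_t(x,p)|\le\beta_tq_t(x,p)+\frac{G_t(x)}{4\beta_t}.
\end{equation}
Let $w=w_t(x,\pi^*)$ and $\gamma=\Delta/(\Delta+w)$. Let $\tilde p$ follow
$\pi^*(\cdot\mid x)$ with probability $\gamma$ and play $a_0$ otherwise. Every
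$c\in\cS_t$ satisfies $c(x,\pi^*)\le c^*(x,\pi^*)+w\le\tau+w$, and hence
$c(x,\tilde p)\le c_0+\gamma(\Delta+w)=\tau$. So $\tilde p\in\Pi_t(x)$.
Moreover,
\[
f^*(x,\pi^*)-f^*(x,\tilde p)\le1-\gamma=\frac{\gamma w}\Delta
\le\frac{w_t(x,\tilde p)}\Delta.
\]
Now use~\eqref{eq:confidence} at $\tilde p$, the optimality of $\pi_t$, and
\eqref{eq:confidence} at $\pi_t(\cdot\mid x)$:
\begin{equation}\label{eq:step}
\begin{aligned}
f^*(x,\pi^*)&\le J_t(x,\tilde p)+\frac{G_t(x)}{4\beta_t}
\le J_t(x,\pi_t)+\frac{G_t(x)}{4\beta_t}\\
&\le f^*(x,\pi_t)+2\beta_tq_t(x,\pi_t)+\frac{G_t(x)}{2\beta_t}
+\frac{w_t(x,\pi_t)}\Delta.
\end{aligned}
\end{equation}

\paragraph{Summation.}
Apply $u\log2\le\log(1+u)$ to $u=\pi_t(a\mid x)q_t(x,a)\in[0,1]$. Telescoping,
and then using concavity with $\sum_a\omega_{T+1}(x,a)=T$, we obtain
\[
\sum_{t=1}^Tq_t(x,\pi_t)
\le\frac1{\log2}\sum_a\sum_{t=1}^T
\log\frac{1+\omega_{t+1}(x,a)}{1+\omega_t(x,a)}
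\le\frac{K\log(1+T/K)}{\log2}.
\]
By~\eqref{eq:population}, $\EE_XG_t(X)\le H_t$, so
\[
\sum_{t=1}^T\frac{\EE_XG_t(X)}{2\beta_t}
\le\frac12\sum_{t=1}^T\sqrt{\frac{KH_t}t}\le\sqrt{KT\bar H_T}.
\]
Average~\eqref{eq:step} over $x$ and sum over $t$. The last two displays, the
bound $\beta_t\le\sqrt{T\bar H_T/K}$, and Proposition~\ref{prop:width} give
the theorem.
\end{proof}

\section{Proof of Regret Guarantee with Infinite Actions}\label{app:infinite}
\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
The events, the bound~\eqref{eq:population}, and feasibility are as in
Appendix~\ref{app:finite}. Now put
$G_t(x)=d_xe_t^2(x,\rho_x)+\sum_{i<t}e_t^2(x,\pi_i)$, so that
$\EE_XG_t(X)\le H_t+D_0$. Since $e_t\in\cF-\cF$ and $q_t^\infty$ is finite, we
have $e_t^2(x,a)\le q_t^\infty(x,a)G_t(x)$. The arithmetic--geometric mean
inequality gives~\eqref{eq:confidence}, and hence~\eqref{eq:step}, with
$q_t^\infty$ in place of $q_t$. After averaging and summing, the three error
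terms in~\eqref{eq:step} are at most
\[
2P_T\sqrt{T(\bar H_T+D_0)/\bar{\cM}},\qquad
\sqrt{\bar{\cM}T(\bar H_T+D_0)},\qquad
\min\{\cW_T,\cW_T'\}/\Delta.\qedhere
\]
\end{proof}

\section{Cost Entropy and the Approximation Dimension}\label{app:dimension}
\citet{hu2025} turn $\cW_T$ into a rate through the following estimate. None
of our results uses it, because $\cW_T'$ gives the rate directly. For
completeness, we show that their greedy construction can be analyzed by
counting alone.

\begin{proposition}\label{prop:dimension}
Under Assumption~\ref{ass:entropy}, write
$(D,A,p)=(D_{\cC},A_{\cC},p_{\cC})$. Then $m_T\le C_pD[\log(eADT)]^{p-1}$,
where $C_p$ depends only on $p$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:dimension}]
Suppose that each of $h_1,\dots,h_n\in\cC-\cC$ is at distance more than $1/T$
from the span of its predecessors. It suffices to bound $n\ge1$, since a
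maximal such sequence spans an approximating space.

Let $k=\lceil4AnT\rceil$. The $k^n$ functions $(kn)^{-1}\sum_ij_ih_i$ with
$j_i\in\{0,\dots,k-1\}$ lie in $\cC-\cC$, which is convex and contains zero.
Any two are more than $1/(knT)$ apart, as the last index at which they differ
shows. Differences of points of a $u$-net of $\cC$ form a $2u$-net of
$\cC-\cC$. Taking $u=1/(4knT)$, we get $k^n\le\cN(\cC,u)^2$. Since
$A/u\le k^2$, this gives $n\log k\le2D(2\log k)^p$.

Put $s=n/D$ and $\Lambda=\log(5ADT)$, so that $\log k\le\Lambda+\log s$. Then
$s\le4^p\max\{\Lambda,\log s\}^{p-1}$. Hence either
$s\le4^p\Lambda^{p-1}$ or $s$ is bounded in terms of $p$ alone. Finally,
$1\le\Lambda\le2\log(eADT)$.
\end{proof}

\end{document}
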